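# Exact Last-Iterate Rates of a Randomized Primal-Dual Algorithm for Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the last iterate of the randomized block-coordinate primal-dual algorithm of Tran-Dinh and Liu converges on a fixed problem. Its known rate is $O(k^{-\nu})$, where $\nu=1$ under convexity and $\nu=2$ under strong convexity. We first show that the original parameter rules attain this rate on every problem, unless the initialization already encodes a dual solution. We then take the momentum parameter $\tau_k=\alpha/(k+c)$ with $\alpha>\nu$. If the optimality conditions satisfy an error bound with Hölder exponent $\lambda\in(0,1]$, then the objective residual and the feasibility violation decay with exponent
$$p=\min\Big\{\frac{\alpha+2\nu}{3},\ \frac{\nu}{1-\lambda}\Big\}.$$
This requires no restart, no knowledge of the error bound, and no uniqueness of solutions. The exponent is sharp for all $\nu,\alpha,\lambda$. For example, $\alpha=2$ gives the exact feasibility rate $k^{-4/3}$ on every non-separable support vector machine, provided the initial penalty is small.

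## 1. Introduction

This paper concerns the convex program
$$F^\star:=\min_{x,w}\Big\{F(x,w):=h(x)+\sum_{i=1}^nf_i(x_i)+g(w)\quad\text{s.t.}\quad Kx+Bw=b\Big\},\tag{P}$$
where $h$ is smooth, while $f:=\sum_if_i$ and $g$ may be nonsmooth. Tran-Dinh and Liu [1] solve (P) by updating $w$, one random block of $x$, and a multiplier at each iteration. Their last primal iterate has rate $O(n/k)$, and $O(n^2/k^2)$ when $f$ is strongly convex.

**Motivation.** Worst-case rates are usually pessimistic on a given instance. In the experiments of [1], however, the method follows its $1/k$ bound on a support vector machine (SVM), and it speeds up when $\tau_k$ is roughly doubled. Neither observation is explained there. We therefore ask: *what is the true rate on a fixed problem, and how does it depend on $\tau_k$?*

**Related work.** Other methods with last-iterate $O(1/k)$ rates include [2, 3, 4]. Luke and Malitsky [5] relate a stationary primal-dual method to an accelerated penalty method.

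The closest work is by Tran-Dinh and Zhu [6]. They use $\tau_k=\alpha/(k+\alpha)$ in deterministic relatives of the algorithm and prove that $k^\nu\sqrt{\log k}$ times the error has lower limit zero. Little-$o$ rates are known for Nesterov's method [7] and for augmented Lagrangian methods that treat the penalty implicitly [8]. For FISTA, Aujol et al. [9] obtain improved polynomial rates under quadratic and Hölderian growth without uniqueness, and review earlier results of this type.

For $\lambda=1$, stationary and restarted primal-dual methods converge linearly [10, 11]. For $\lambda<1$, the known distance estimate for averaged iterations is $O(k^{-\lambda/(2-2\lambda)})$ [12]. Restart schemes give accelerated rates under Hölderian conditions by knowing the constants or searching over them [13, 14].

**Contribution.** Our results are the following.

- (a) Under the rules of [1], the dual step has a conserved quantity. It fixes the leading term of the feasibility violation on every problem (Theorem 3.1).
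- (b) Taking $\alpha>\nu$ preserves the worst-case order and gives the exponent $p$ under an error bound (Theorems 3.2 and 3.3). This is the main result. In particular, the rate improves by a power of $k$ on every semialgebraic problem satisfying the basic assumptions.
- (c) The exponent $p$ cannot be increased (Theorems 4.1 and 4.2).

**Comparison.** Under an error bound, we replace the logarithmic gain along a subsequence in [6] by a sharp polynomial gain along the whole sequence. For $\nu=1$ and large $\alpha$, our distance bound $O(k^{-\lambda/(1-\lambda)})$ has twice the exponent of [12]. To our knowledge, this is the first such rate for a primal-dual method without restarts, even when $n=1$.

Our lower bounds concern this algorithm only. When $\lambda=1$, they show that it can be slower than the methods in [10, 11]. We do not track the dependence of the asymptotic constants on $n$.

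From the analysis of inertial methods, such as [9], we borrow the ideas of mixing two energies and projecting onto the solution set. The new step is to split the energy into two parts that contract at the same rate for different reasons.

**Content.** Section 2 gives the assumptions, Section 3 the algorithm and its rates, and Section 4 two examples. All proofs are in Section 5.

## 2. Assumptions and Background

### 2.1. Notation

All spaces are Euclidean. Fix sampling probabilities $q_i>0$ and weights $\sigma_i>0$, and put
$$\|x\|_\sigma^2:=\sum_i\sigma_i\|x_i\|^2,\qquad |x|^2:=\sum_i\frac{\sigma_i}{q_i}\|x_i\|^2.$$
The Lagrangian is $\mathcal L(x,w,y):=F(x,w)+\langle y,Kx+Bw-b\rangle$. Its saddle points form the set $\mathcal Z^\star$, whose projections onto the $x$- and $y$-spaces are $\mathcal X^\star$ and $\mathcal Y^\star$. The saddle points are the zeros of the maximal monotone operator
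$$\mathcal T(x,w,y):=\big(\partial f(x)+\nabla h(x)+K^\top y,\ \partial g(w)+B^\top y,\ b-Kx-Bw\big).$$

### 2.2. Basic assumptions and error bound

**Assumption 2.1.** The functions $f_i$ and $g$ are proper, closed, and convex. The function $h$ is convex and differentiable, and $\nabla_ih$ is $L_{h,i}$-Lipschitz in $x_i$. The set $\mathcal Z^\star$ is nonempty, and $g+\|B\cdot\|^2$ is coercive.

This assumption is in force throughout. Coercivity holds if $B$ is injective or $w$ is absent. It ensures that $w$ is bounded whenever $x$ and $Bw$ are bounded and $F(x,w)$ is bounded above. In particular, $\mathcal X^\star$ is closed.

**Assumption 2.2.** There is $\lambda\in(0,1]$ such that, on each bounded set, $\operatorname{dist}(\mathbf a,\mathcal Z^\star)\le C\operatorname{dist}(0,\mathcal T\mathbf a)^\lambda$ for some $C$.

This holds with $\lambda=1$ for piecewise linear-quadratic data [15]. It holds with some $\lambda>0$ for semialgebraic data. To see this, apply Łojasiewicz's inequality [16, Section 2.6] to the continuous function $\|\mathbf a-(I+\mathcal T)^{-1}\mathbf a\|$, which is at most $\operatorname{dist}(0,\mathcal T\mathbf a)$.

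## 3. The Algorithm and Its Exact Rates

### 3.1. The algorithm and the main idea

Let $\tau_0:=\min_iq_i$, $\rho_0>0$, $L_h:=\max_iL_{h,i}/\sigma_i$, and $L>\bar L:=\max_i\|K_i\|^2/\sigma_i$. The choice in [1] is $L=\bar L$; we need a positive margin, which can be arbitrarily small.

We treat two regimes together. For $\nu=1$, set $\mu_i:=0$. For $\nu=2$, assume as in [1] that $f_i$ is $\mu_i$-strongly convex with $\mu_i\ge4L\rho_0\sigma_i$. Put
$$\rho_k:=\rho_0(\tau_0/\tau_k)^\nu,\qquad\beta_k:=(L_h+2L\rho_k)^{-1},\qquad r^k:=Kx^k+Bw^k-b.$$

**Algorithm 1** ([1], where $z^k$ is called $\tilde x^k$). Choose $x^0=z^0\in\operatorname{dom}f$, $w^0\in\operatorname{dom}g$, and $\hat y^0$. For $k\ge0$:

1. Set $\hat x^k:=(1-\tau_k)x^k+\tau_kz^k$.
2. Let $w^{k+1}$ minimize $g(w)+\langle\hat y^k,Bw\rangle+\frac{\rho_k}2\|K\hat x^k+Bw-b\|^2$, with ties broken deterministically. Set $y^{k+1}:=\hat y^k+\rho_k(K\hat x^k+Bw^{k+1}-b)$.
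3. Draw block $i$ with probability $q_i$, independently of the past. Keep the other blocks of $z^k$ and set
$$z_i^{k+1}:=\operatorname{prox}_{tf_i}\big(z_i^k-t[\nabla_ih(\hat x^k)+K_i^\top y^{k+1}]\big),\qquad t:=\tfrac{\tau_0\beta_k}{\tau_k\sigma_i}.$$
4. Set $x^{k+1}:=\hat x^k+\frac{\tau_k}{\tau_0}(z^{k+1}-z^k)$.
5. Set $\hat y^{k+1}:=\hat y^k+\frac{\rho_k}2[r^{k+1}-(1-\tau_k)r^k]$.

We consider two rules for $\tau_k$.

- The **balanced rule** is $\tau_k^\nu=(1-\tau_k)\tau_{k-1}^\nu$, with $\rho_{-1}:=(1-\tau_0)\rho_0$. Here we put $\alpha:=\nu$. This is the rule analyzed in [1]. (Theorem 3.1 there prints $\tau_0/(k+1)$, but its proof uses the balanced value $\tau_0/(\tau_0k+1)$.)
- The **$\alpha$-rule** is $\tau_k:=\alpha/(k+c)$ for $k\ge-1$, where $\alpha>\nu$ and $c:=\alpha/\tau_0$. The modified rule in the experiments of [1] has $\alpha=2$.

In both cases $k\tau_k\to\alpha$, and we can write
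$$(1-\tau_k)\rho_k=(1-3\kappa_k)\rho_{k-1},\qquad\gamma:=(\alpha-\nu)/3.$$
For the balanced rule, $\kappa_k=0$. For the $\alpha$-rule, $\kappa_k\in(0,\frac13]$ and $\kappa_k=\gamma/k+O(k^{-2})$.

**Main idea.** Define
$$s^k:=\rho_{k-1}r^k,\qquad u^k:=\hat y^k-\tfrac12s^k,\qquad Y^k:=\hat y^k+s^k.$$
These definitions and Step 5 give
$$s^k=\tfrac23(Y^k-u^k),\qquad u^{k+1}=u^k+\tfrac32\kappa_ks^k=(1-\kappa_k)u^k+\kappa_kY^k.\tag{1}$$
The effective multiplier $Y^k$ approaches $\mathcal Y^\star$, while the *anchor* $u^k$ lags behind. Under the balanced rule the anchor never moves. Under the $\alpha$-rule it forgets its initial value at rate $k^{-\gamma}$. Dividing by $\rho_{k-1}\asymp k^\nu$ suggests the exponent $\nu+\gamma=(\alpha+2\nu)/3$.

### 3.2. Exact rates under the balanced rule

**Theorem 3.1.** *Under the balanced rule, almost surely,*
$$\operatorname{dist}\big(\rho_{k-1}r^k,\ \tfrac23(\mathcal Y^\star-u^0)\big)\to0.$$
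*If $u^0\notin\mathcal Y^\star$, then $\|r^k\|\asymp k^{-\nu}$ almost surely. If $\mathcal Y^\star=\{y^\star\}$, then $\hat y^k\to\frac23u^0+\frac13y^\star$ almost surely.*

Thus the dual iterate covers only one third of the way from $u^0$ to $y^\star$.

### 3.3. Faster rates under the $\alpha$-rule

Let $\mathrm{Err}_k:=|F(x^k,w^k)-F^\star|+\|r^k\|$. The first result needs no error bound.

**Theorem 3.2.** *Under the $\alpha$-rule, $\mathbb E\,\mathrm{Err}_k=O(k^{-\nu})$. Almost surely, $\mathrm{Err}_k=o(k^{-\nu})$ and $(x^k,\hat y^k)$ converges to a point of $\mathcal X^\star\times\mathcal Y^\star$. For $\nu=1$, $k\geq1$, and any $(x^\star,y^\star)\in\mathcal X^\star\times\mathcal Y^\star$,*
$$\mathbb E\,\mathrm{Err}_k\le\frac{\alpha\big[V_0+(1+\|y^\star\|)\sqrt{2V_0}\big]}{\rho_0[\tau_0(k-1)+\alpha]},$$
*where*
$$V_0:=\rho_{-1}[\mathcal L(x^0,w^0,y^\star)-F^\star]+\tfrac12\|s^0\|^2+\|\hat y^0-y^\star\|^2+\tfrac{\rho_0\tau_0}{2\beta_0}|x^0-x^\star|^2.$$

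With uniform sampling this bound is $O(\alpha n/k)$. We now state the main result.

**Theorem 3.3.** *Let Assumption 2.2 hold and use the $\alpha$-rule. Put*
$$p_1:=\frac{\alpha+2\nu}3,\qquad p_2:=\frac\nu{1-\lambda}\in(\nu,\infty],\qquad p:=\min\{p_1,p_2\}.$$

*(a) For each $\delta>0$, there are an event $\Omega_\delta$ of probability at least $1-\delta$ and a constant $C_\delta$ such that*
$$\mathbb E\big[\mathrm{Err}_k^2\,\mathbf 1_{\Omega_\delta}\big]\le C_\delta k^{-2p}\qquad(k\ge2).$$
*When $p_1=p_2$, the right side carries an additional power of $\log k$.*

*(b) Almost surely, $\mathrm{Err}_k=O(k^{-p'})$ for every $p'<p$. If $p_1<p_2$, this also holds for $p'=p$.*

*(c) Let $\lambda=1$, and let $\Pi$ be the orthogonal projector onto $(\mathcal Y^\star-\mathcal Y^\star)^\perp$, so that $\Pi=I$ if the multiplier is unique. Then $k^p\,\Pi r^k$ converges almost surely.*

*Parts (a) and (b) also hold for $k^{-\nu}[\operatorname{dist}(x^k,\mathcal X^\star)+\operatorname{dist}(\hat y^k,\mathcal Y^\star)]$ in place of $\mathrm{Err}_k$.*

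The event $\Omega_\delta$ keeps the iterates in a bounded set, where the error bound has a fixed constant. For $n=1$, all statements are deterministic.

## 4. Two Examples with Matching Lower Bounds

### 4.1. Support vector machine

Let $K$ have $m$ rows, each of norm at most one, and consider
$$\min_{x,w}\Big\{\frac\mu2\|x\|^2+\frac1m\sum_{j=1}^m\max\{0,1-w_j\}\quad\text{s.t.}\quad Kx-w=0\Big\}.$$

**Theorem 4.1.** *Suppose that $(Kx^\star)_j<1$ for some $j$, as is the case for all non-separable data. Start from $(x^0,w^0,\hat y^0)=0$ and use the $\alpha$-rule with $\nu=1$, $1<\alpha<4$, and $\rho_0\tau_0<2\mu/m$. Then, almost surely, $k^{(\alpha+2)/3}r_j^k$ has a strictly negative limit, and $\|r^k\|\asymp k^{-(\alpha+2)/3}$.*

### 4.2. A scalar constraint

**Theorem 4.2.** *Let $\nu\in\{1,2\}$, $\alpha>\nu$, and $\lambda\in(0,1]$. Take $K=0$, $B=-1$, $b=0$, $h=0$, $f=\frac\mu2\|\cdot\|^2$ with $\mu>0$, and*
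$$g(w)=\frac{|w|^{1+\lambda}}{1+\lambda}-w,\qquad w\in\mathbb R.$$
*Assumption 2.2 holds with exponent $\lambda$. From the zero initial point, the $\alpha$-rule with any admissible $\rho_0$ gives*
$$\limsup_k k^p\|r^k\|>0\qquad\text{and}\qquad\limsup_k k^p|F(x^k,w^k)-F^\star|>0.$$

## 5. Proofs of the Main Results

Let $\mathcal F_k$ be generated by the first $k$ draws, and let $\mathbb E_k$ and $\mathbb P_k$ denote conditioning on $\mathcal F_k$. Each $\mathcal F_k$ is finite, so integrability at a fixed time is automatic. The letters $C,c_0,c_1$ denote positive deterministic constants independent of $k$.

### 5.1. Preliminary results

Let $\bar z^k$ be the result of applying Step 3 to all blocks. There is $\xi^k\in\partial f(\bar z^k)$ such that
$$\bar z_i^k-z_i^k=-\tfrac{\tau_0\beta_k}{\tau_k\sigma_i}\zeta_i^k,\qquad\zeta^k:=\xi^k+\nabla h(\hat x^k)+K^\top y^{k+1}.\tag{2}$$
Define the affine function
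$$\Lambda_k(x):=f(\bar z^k)+\langle\xi^k,x-\bar z^k\rangle+h(\hat x^k)+\langle\nabla h(\hat x^k),x-\hat x^k\rangle+g(w^{k+1})+\langle y^{k+1},Kx+Bw^{k+1}-b\rangle,$$
whose gradient is $\zeta^k$. Put $\Theta_k(x):=\frac12\sum_i\mu_i\|\bar z_i^k-x_i\|^2$. Since $w^{k+1}$ minimizes $g+\langle y^{k+1},B\cdot\rangle$, we have
$$\Lambda_k(x)+\Theta_k(x)\le\mathcal L(x,w,y^{k+1})\quad\text{for all }x,w.\tag{3}$$
For $x^\star\in\mathcal X^\star$, it follows that $\chi_k(x^\star):=F^\star-\Lambda_k(x^\star)\ge\Theta_k(x^\star)\ge0$ and
$$\mathcal L(x,w,y^{k+1})\ge F^\star-\chi_k(x^\star)+\langle\zeta^k,x-x^\star\rangle\quad\text{for all }x,w.\tag{4}$$

Steps 2, 4, and 5 give
$$v^k:=y^{k+1}-Y^k+3\kappa_ks^k=2(\hat y^{k+1}-\hat y^k)-\tfrac{\rho_k\tau_k}{\tau_0}K(z^{k+1}-z^k).\tag{5}$$
The quantities $\bar z^k,\zeta^k,\chi_k,v^k$ are $\mathcal F_k$-measurable. Put
$$D_k:=\|v^k\|^2+\|\zeta^k\|^2,\qquad M_k:=\frac{\rho_k\tau_k^2}{\tau_0\beta_k}\asymp k^{2\nu-2},\qquad M_{-1}:=M_0.$$
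Since $\rho_0\beta_0\le\rho_k\beta_k\le1/(2L)$, equations (2) and (5) imply
$$M_k|\bar z^k-z^k|^2+\|\hat y^{k+1}-\hat y^k\|^2\le CD_k.\tag{6}$$

Finally, let $\bar f^0:=f(x^0)$ and
$$\bar f^{k+1}:=(1-\tau_k)\bar f^k+\tau_kf(z^k)+\tfrac{\tau_k}{\tau_0}[f(z^{k+1})-f(z^k)].$$
For nonincreasing $\tau_k$, the point $x^k$ is a convex combination of $z^0,\dots,z^k$ (see [17] and [1, Lemma 5.1]). The number $\bar f^k$ is the same combination of the values $f(z^l)$. Hence $f(x^k)\le\bar f^k$.

### 5.2. Lyapunov function and key estimates

Define
$$G_k(y):=\rho_{k-1}[\bar f^k+h(x^k)+g(w^k)-F^\star]+\langle y,s^k\rangle,$$
$$H_k(y):=G_k(y)+\tfrac12\|s^k\|^2+\|\hat y^k-y\|^2.$$
Expanding the last square gives
$$H_k(y)=A_k+\|u^k-y\|^2,\qquad A_k:=G_k(u^k)+\tfrac34\|s^k\|^2.\tag{7}$$
For $y^\star\in\mathcal Y^\star$, we have
$$G_k(y^\star)\ge\rho_{k-1}[\mathcal L(x^k,w^k,y^\star)-F^\star]\ge0,\qquad\rho_{k-1}\mathrm{Err}_k\le G_k(y^\star)+(1+\|y^\star\|)\|s^k\|.\tag{8}$$

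The next lemma refines [1, Lemma 5.4] by retaining $\Lambda_k$ and $D_k$.

**Lemma 5.1.** *Let $a:=1-3\kappa_k$. For $\mathcal F_k$-measurable $x$ and $y$,*
$$\begin{aligned}\mathbb E_k\big[H_{k+1}(y)+\tfrac{M_k}2|z^{k+1}-x|^2\big]\le{}&H_k(y)+\tfrac{M_k}2|z^k-x|^2-3\kappa_kG_k(y)-\tfrac{1-a^2}2\|s^k\|^2\\&+\rho_k\tau_k[\Lambda_k(x)-F^\star]-c_0D_k.\end{aligned}\tag{9}$$

*Proof.* Let $\Delta:=x^{k+1}-\hat x^k$. It is supported on the sampled block, where it equals $-\beta_k\zeta_i^k/\sigma_i$. Since $q_i\ge\tau_0$,
$$\begin{aligned}\mathbb E_k\bar f^{k+1}&=(1-\tau_k)\bar f^k+\tau_kf(\bar z^k)+\tau_k\sum_i\big(\tfrac{q_i}{\tau_0}-1\big)[f_i(\bar z_i^k)-f_i(z_i^k)]\\&\le(1-\tau_k)\bar f^k+\tau_k[f(\bar z^k)+\langle\xi^k,z^k-\bar z^k\rangle]+\mathbb E_k\langle\xi^k,\Delta\rangle.\end{aligned}$$
Block smoothness and convexity give
$$h(x^{k+1})\le(1-\tau_k)h(x^k)+\tau_k[h(\hat x^k)+\langle\nabla h(\hat x^k),z^k-\hat x^k\rangle]+\langle\nabla h(\hat x^k),\Delta\rangle+\tfrac{L_h}2\|\Delta\|_\sigma^2.$$
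Also, $g+\langle y^{k+1},B\cdot\rangle$ is no larger at $w^{k+1}$ than at $w^k$, and $\langle\zeta^k,\Delta\rangle=-\|\Delta\|_\sigma^2/\beta_k$. Combining these facts yields
$$\mathbb E_kG_{k+1}(y^{k+1})\le aG_k(y^{k+1})+\rho_k\tau_k[\Lambda_k(z^k)-F^\star]-\rho_k\big(\tfrac1{\beta_k}-\tfrac{L_h}2\big)\mathbb E_k\|\Delta\|_\sigma^2.$$

By (2),
$$\mathbb E_k|z^{k+1}-x|^2-|z^k-x|^2=-\tfrac{2\tau_0\beta_k}{\tau_k}[\Lambda_k(z^k)-\Lambda_k(x)]+\|\bar z^k-z^k\|_\sigma^2.$$
The last term is at most $\tau_0\tau_k^{-2}\mathbb E_k\|\Delta\|_\sigma^2$. Multiplying by $M_k/2$ and adding, we get
$$\begin{aligned}\mathbb E_k\big[G_{k+1}(y^{k+1})+\tfrac{M_k}2|z^{k+1}-x|^2\big]\le{}&aG_k(y^{k+1})+\tfrac{M_k}2|z^k-x|^2\\&+\rho_k\tau_k[\Lambda_k(x)-F^\star]-L\rho_k^2\mathbb E_k\|\Delta\|_\sigma^2.\end{aligned}$$

Let $\Delta':=\rho_kK\Delta$ and $e:=s^{k+1}-as^k=2(\hat y^{k+1}-\hat y^k)=v^k+\Delta'$. Replacing $y^{k+1}$ by $y$ in both $G$-terms adds $\langle y^{k+1}-y,e\rangle$ inside the expectation. Since $y^{k+1}=\hat y^k+as^k+v^k$, this term equals
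$$\|\hat y^{k+1}-y\|^2-\|\hat y^k-y\|^2+\tfrac12\|s^{k+1}\|^2-\tfrac{a^2}2\|s^k\|^2+\tfrac14\|v^k-\Delta'\|^2-\|\Delta'\|^2.$$
Finally, $\|\Delta'\|^2\le\bar L\rho_k^2\|\Delta\|_\sigma^2$, and $L>\bar L$ gives
$$\mathbb E_k\big[\tfrac14\|v^k-\Delta'\|^2+(L-\bar L)\rho_k^2\|\Delta\|_\sigma^2\big]\ge c_0D_k.\qquad\square$$

For $(x^\star,y^\star)\in\mathcal X^\star\times\mathcal Y^\star$, put
$$V_k=V_k(x^\star,y^\star):=H_k(y^\star)+\tfrac{M_{k-1}}2|z^k-x^\star|^2\ge0.$$

**Lemma 5.2.** *There is a deterministic $k_0\ge1$, independent of $(x^\star,y^\star)$, such that for $k\ge k_0$,*
$$\mathbb E_kV_{k+1}\le V_k-\kappa_k\big[3G_k(y^\star)+\tfrac32\|s^k\|^2\big]-\tfrac14\rho_k\tau_k\chi_k(x^\star)-\tfrac{c_0}2D_k.\tag{10}$$
*If $\nu=1$, this holds for all $k\ge0$. If $\nu=2$, then for all $x$ and $k\ge k_0$,*
$$\tfrac{M_k}2|z^k-x|^2-\tfrac34\rho_k\tau_k\Theta_k(x)\le(1-2\kappa_k)\tfrac{M_{k-1}}2|z^k-x|^2+\tfrac{c_0}2D_k.\tag{11}$$

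*Proof.* For $\nu=1$, the sequence $M_k$ is nonincreasing, so (9) gives (10).

For $\nu=2$, we have $M_k=\rho_0\tau_0(L_h+2L\rho_k)$ and $\mu_i\ge4L\rho_0\tau_0\sigma_i/q_i$. Therefore
$$\rho_k\tau_k\Theta_k(x)\ge(\alpha+o(1))\tfrac{M_k}k|\bar z^k-x|^2,\qquad\tfrac12[M_k-(1-2\kappa_k)M_{k-1}]=(1+\gamma+o(1))\tfrac{M_k}k.\tag{12}$$
Since $1+\gamma=(\alpha+1)/3<3\alpha/4$, Young's inequality and (6) give (11) for large $k$. Now use (9) and $\chi_k(x^\star)\ge\Theta_k(x^\star)$. $\square$

Thus $V_k$ is eventually a nonnegative supermartingale, and the terms subtracted in (10) have summable expectations. Note that $\rho_k\tau_k\ge\rho_0\tau_0$. Almost surely, all iterates are therefore bounded, $D_k\to0$, and $\chi_k(x^\star)\to0$. By (4), every cluster point of $y^{k+1}$ is a dual solution. Together with (5), this gives
$$\operatorname{dist}(Y^k,\mathcal Y^\star)\to0\quad\text{almost surely}.\tag{13}$$

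### 5.3. Proof of Theorem 3.1

Here $\kappa_k=0$. By (1), $s^k=\frac23(Y^k-u^0)$ and $\hat y^k=\frac23u^0+\frac13Y^k$. All claims follow from (13) and the boundedness of $s^k$. $\square$

### 5.4. The first part of the energy

From now on we use the $\alpha$-rule. Let $y_k^\star$ be the projection of $u^k$ onto $\mathcal Y^\star$, and let $x_k^\star$ be the $|\cdot|$-projection of $z^k$ onto $\mathcal X^\star$. With $\epsilon:=\gamma/\alpha\in(0,\frac13)$, define
$$P_k:=\tfrac{M_{k-1}}2\big[(1-\epsilon)|z^k-x_k^\star|^2+\epsilon|z^k-x^k|^2\big],\qquad W_k:=A_k+P_k,\qquad d_k:=\|u^k-y_k^\star\|.$$
By (7), the total energy splits as
$$\mathcal E_k:=H_k(y_k^\star)+P_k=W_k+d_k^2\ge0.$$
The part $W_k$ can be negative. Each of $\|s^k\|^2$, $d_k^2$, $|A_k|$, $\operatorname{dist}(x^k,\mathcal X^\star)^2$, and $V_k(x_k^\star,y_k^\star)$ is at most $C\mathcal E_k$.

Put $\pi_k:=\operatorname{dist}(x^k,\mathcal X^\star)$ if $\nu=1$, and $\pi_k:=0$ if $\nu=2$.

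**Lemma 5.3.** *For $k\ge k_0$,*
$$\mathbb E_kW_{k+1}\le(1-2\kappa_k)W_k-c_1[D_k+\chi_k(x_k^\star)]+C\big(\sqrt{\mathcal E_k}\,\pi_k/k+\mathcal E_k/k^2\big),\tag{14}$$
$$\mathbb E_k\mathcal E_{k+1}\le(1+C/k)\,\mathcal E_k.\tag{15}$$

*Proof.* Use (9) with $y=u^k$, once at $x=x_k^\star$ with weight $1-\epsilon$ and once at $x=x^k$ with weight $\epsilon$. By (7), $H_k(u^k)=A_k$ and $H_{k+1}(u^k)\ge A_{k+1}$.

Write $\mathcal R$ for any term bounded in absolute value by $C(\sqrt{\mathcal E_kD_k}/k+\mathcal E_k/k^2)$. The terms common to both inequalities satisfy
$$-3\kappa_kG_k(u^k)-\tfrac{1-a^2}2\|s^k\|^2=-3\kappa_kA_k-\tfrac34\kappa_k\|s^k\|^2+\mathcal R.$$
We have $y^{k+1}-u^k=(\frac32-3\kappa_k)s^k+v^k$ and $\epsilon\rho_k\tau_k/\rho_{k-1}=\kappa_k+O(k^{-2})$. Hence (3) gives
$$\epsilon\rho_k\tau_k[\Lambda_k(x^k)+\Theta_k(x^k)-F^\star]\le\tfrac{\epsilon\rho_k\tau_k}{\rho_{k-1}}G_k(y^{k+1})=\kappa_kA_k+\tfrac34\kappa_k\|s^k\|^2+\mathcal R.$$
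The two multiples of $\|s^k\|^2$ cancel.

Next,
$$z^{k+1}-x^{k+1}=(1-\tau_k)(z^k-x^k)+(1-\tau_k/\tau_0)(z^{k+1}-z^k).$$
Expand the square and use (6) and $M_k/M_{k-1}=1+O(1/k)$. This gives
$$\tfrac{\epsilon M_k}2\big[|z^{k+1}-x^{k+1}|^2-|z^{k+1}-x^k|^2\big]\le-\kappa_kM_{k-1}|z^k-x^k|^2+\mathcal R.$$
Use $M_k\le M_{k-1}$ if $\nu=1$, and use (11) at both points if $\nu=2$. Absorbing $\mathcal R$ by Young's inequality, we obtain
$$\mathbb E_kW_{k+1}\le(1-2\kappa_k)A_k+P_k'-\kappa_kM_{k-1}|z^k-x^k|^2-c_1[D_k+\chi_k(x_k^\star)]+C\mathcal E_k/k^2,\tag{16}$$
where $P_k'=P_k$ if $\nu=1$, and $P_k'=(1-2\kappa_k)P_k$ if $\nu=2$.

This proves (14) for $\nu=2$. For $\nu=1$, the distance to $\mathcal X^\star$ is a Lipschitz function, so
$$2P_k-M_{k-1}|z^k-x^k|^2=(1-\epsilon)M_{k-1}\big[|z^k-x_k^\star|^2-|z^k-x^k|^2\big]\le C\sqrt{\mathcal E_k}\,\pi_k,$$
and (14) follows again. Finally, (15) follows from (14) and $d_{k+1}\le d_k+\frac32\kappa_k\|s^k\|$. $\square$

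### 5.5. Proof of Theorem 3.2

The bounds in expectation follow from (8) and (10).

Fix $(x^\star,y^\star)\in\mathcal X^\star\times\mathcal Y^\star$. Put $I_k:=|z^k-x^k|^2$ if $\nu=1$, and $I_k:=M_{k-1}|z^k-x^\star|^2$ if $\nu=2$. We claim that $\sum_k\mathbb EI_k/k<\infty$. For $\nu=2$, this follows from (6), (10), and (12).

For $\nu=1$, we have $\sup_k\mathbb E\mathcal E_k<\infty$ by (10), because $x^k$ is a fixed convex combination of the $z^l$. Moreover, (1), (7), and (8) give
$$3\kappa_kA_k\ge3\kappa_k\langle u^k-y^\star,s^k\rangle=\|u^{k+1}-y^\star\|^2-\|u^k-y^\star\|^2-\tfrac94\kappa_k^2\|s^k\|^2.$$
The partial sums of $\kappa_k\mathbb EA_k$ are thus bounded below. Summing (16) proves the claim.

By the claim and (10), almost surely $G_k(y^\star)+\|s^k\|^2+I_k\to0$ along a subsequence. Refine it so that $(x^k,\hat y^k)\to(x^\infty,y^\infty)$. This point lies in $\mathcal X^\star\times\mathcal Y^\star$ by (8), lower semicontinuity, and (13). Hence $V_k(x^\infty,y^\infty)\to0$ along the subsequence.

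We now use the standard separability argument [18]. Almost surely, $V_k$ converges at every point of a countable dense subset of $\mathcal X^\star\times\mathcal Y^\star$. By (7), the functions $V_k$ are equi-Lipschitz on bounded parts of this set; for $\nu=2$, note that $\mathcal X^\star$ is a singleton. They therefore converge on the whole set, so $V_k(x^\infty,y^\infty)\to0$ along the full sequence.

Now (8) gives $\mathrm{Err}_k=o(k^{-\nu})$, and $(z^k,\hat y^k)\to(x^\infty,y^\infty)$. Finally, $x^{k+1}-x^\infty=(1-\tau_k)(x^k-x^\infty)+o(\tau_k)$, which implies $x^k\to x^\infty$. $\square$

### 5.6. The second part of the energy

Let Assumption 2.2 hold. Put $\lambda_1:=\lambda$ and $\lambda_2:=2\lambda/(1+\lambda)$. The next lemma uses the Brøndsted–Rockafellar argument for enlargements of monotone operators [19].

**Lemma 5.4.** *The following estimates hold uniformly for $x,w,y$ and $x^\star\in\mathcal X^\star$ in bounded sets.*

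*(i) If $(\zeta,0)$ is an $\varepsilon$-subgradient of $\mathcal L(\cdot,\cdot,y)$ at $(x,w)$, and $r:=Kx+Bw-b$, then*
$$\operatorname{dist}((x,w,y),\mathcal Z^\star)\le C\big(\|\zeta\|^\lambda+\|r\|^\lambda+\varepsilon^{\lambda_2/2}\big).$$

*(ii) If $\mathcal L(x',w',y)\ge F^\star-\chi+\langle\zeta,x'-x^\star\rangle$ for all $x',w'$, then*
$$\operatorname{dist}(y,\mathcal Y^\star)\le C\big(\|\zeta\|^{\lambda_\nu}+\chi^{\lambda_2/2}\big).$$

*Proof.* (i) We may assume $0<\varepsilon<1$. Let $\mathbf a:=(x,w,y)$ and $\mathbf t:=(\zeta,0,-r)$. Adding two subgradient inequalities for $F$ shows that $\langle\mathbf t-\mathbf t',\mathbf a-\mathbf a'\rangle\ge-\varepsilon$ whenever $\mathbf t'\in\mathcal T\mathbf a'$.

By Minty's theorem, one such pair satisfies $\mathbf a'+\eta\mathbf t'=\mathbf a+\eta\mathbf t$, where $\eta:=\varepsilon^{\lambda_2-1}$. Then $\|\mathbf a-\mathbf a'\|\le\varepsilon^{\lambda_2/2}$ and $\|\mathbf t-\mathbf t'\|\le\varepsilon^{1/(1+\lambda)}$. Apply Assumption 2.2 at $\mathbf a'$.

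(ii) Let $(x^\star,w^\star)$ solve (P). For $\nu=1$, apply (i) at $(x^\star,w^\star,y)$. For $\nu=2$, apply the hypothesis at the midpoint of $(x',w')$ and $(x^\star,w^\star)$. With $\mu:=\min_i\mu_i$, strong convexity gives
$$\mathcal L(x',w',y)-F^\star\ge-2\chi+\langle\zeta,x'-x^\star\rangle+\tfrac\mu4\|x'-x^\star\|^2\ge-2\chi-\|\zeta\|^2/\mu.$$
Now apply (i) at $(x^\star,w^\star,y)$ with the zero subgradient and $\varepsilon=2\chi+\|\zeta\|^2/\mu$. $\square$

Fix $(x^\circ,y^\circ)\in\mathcal X^\star\times\mathcal Y^\star$ and $R>0$, and let
$$T:=\inf\{k\ge k_0:V_k(x^\circ,y^\circ)>R\}.$$
The maximal inequality gives $\mathbb P(T<\infty)\le\mathbb EV_{k_0}(x^\circ,y^\circ)/R$. From now on, $C$ may depend on $R$. For $k_0\le k<T$, the vectors $x^k,z^k,w^k,u^k,Y^k,x_k^\star,y_k^\star$ have norm at most $C$. So does $y^{k+1}$, since (10) gives $D_k\le CV_k$.

Define
$$\Gamma_k:=\prod_{j<k}(1-\kappa_j)^{-1},\qquad\psi_k:=(\mathcal E_k/k^2)^{\lambda_\nu}+(\mathcal E_k/k^\nu)^{\lambda_2}.$$
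Then $\Gamma_k=\Gamma k^\gamma(1+O(1/k))$ for some $\Gamma>0$, and (1) becomes
$$\Gamma_{j+1}u^{j+1}=\Gamma_ju^j+(\Gamma_{j+1}-\Gamma_j)Y^j.\tag{17}$$
We will apply the error bound to an average of multipliers over $[k,2k)$, where the residuals largely cancel.

**Lemma 5.5.** *Let $\lambda<1$ and $k\ge k_0$. On $\{T>k\}$, there is a random variable $\Xi_k\ge0$ with $\mathbb E_k\Xi_k^2\le C\psi_k$ such that*
$$\Gamma_ld_l\le\Gamma_k(d_k+\Xi_k)\qquad\text{for }k\le l\le\min\{2k,T\}.$$

*Proof.* In this proof, write $V_j:=V_j(x_k^\star,y_k^\star)$ and $\chi_j:=\chi_j(x_k^\star)$. Let $\varsigma$ be any stopping time with values in $[k,2k]$. By (10),
$$\mathbb E_kV_\varsigma+\sum_{j\ge k}\mathbb E_k[D_j+j^{\nu-1}\chi_j]\le C\mathcal E_k.\tag{18}$$
For $k\le j<2k$, set $\omega_j:=(\Gamma_{j+1}-\Gamma_j)/\Gamma_{2k}$. These weights are $O(1/k)$, and their increments are $O(1/k^2)$. Define
$$S_l:=\sum_{j=k}^{l-1}\omega_j\,(\zeta^j,\ Y^j-y^{j+1}),\qquad X:=\sum_{j=k}^{2k-1}\omega_j\chi_j.$$
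By (18), $\mathbb E_kX\le C\mathcal E_k/k^\nu$.

*Cancellation.* Let $Z^j:=(k^{\nu-1}(z^j-x_k^\star),\ \hat y^j-y_k^\star)$. Then $\|Z^j\|^2\le CV_j$ and, by (6), $\|Z^{j+1}-Z^j\|^2\le CD_j$.

Equations (2) and (5) express $\zeta^j$ and $v^j$ linearly through $\mathbb E_j[Z^{j+1}-Z^j]$. The coefficients $\tau_j/\beta_j$ and $\rho_j\tau_j$ in these equations are $O(k^{\nu-1})$, with increments $O(k^{\nu-2})$. Hence
$$S_l=\sum_{j=k}^{l-1}N_j\,\mathbb E_j[Z^{j+1}-Z^j]+\sum_{j=k}^{l-1}\omega_j(0,3\kappa_js^j)$$
for deterministic matrices with $\|N_j\|\le C/k$ and $\|N_{j+1}-N_j\|\le C/k^2$.

Replace each conditional increment by the actual increment. The difference is a martingale whose conditional second moment at $\varsigma$ is at most $Ck^{-2}\sum_j\mathbb E_kD_j$. After summation by parts, the remaining terms at $l=\varsigma$ have norm at most
$$\frac Ck\big(\|Z^k\|+\|Z^\varsigma\|\big)+\frac C{k^2}\sum_{j=k}^{2k-1}\sqrt{V_j}.$$
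Thus (18) gives $\mathbb E_k\|S_\varsigma\|^2\le C\mathcal E_k/k^2$.

Let $S^*:=\max_{k\le l\le2k}\|S_l\|$. Take $\varsigma$ to be the first $l$ with $\|S_l\|>t$, or $2k$ if there is none. This gives $\mathbb P_k(S^*>t)\le C\mathcal E_k/(kt)^2$. Since $\lambda_\nu<1$, integration in $t$ yields
$$\mathbb E_k(S^*)^{2\lambda_\nu}\le C(\mathcal E_k/k^2)^{\lambda_\nu}.$$

*Error bound.* For $k<l\le\min\{2k,T\}$, put $\bar\omega:=\sum_{j=k}^{l-1}\omega_j\le1$ and $\bar y:=\bar\omega^{-1}\sum_{j=k}^{l-1}\omega_jy^{j+1}$. Average (4) and apply Lemma 5.4(ii):
$$\bar\omega\operatorname{dist}(\bar y,\mathcal Y^\star)\le C\bar\omega\big[(S^*/\bar\omega)^{\lambda_\nu}+(X/\bar\omega)^{\lambda_2/2}\big]\le C\big[(S^*)^{\lambda_\nu}+X^{\lambda_2/2}\big].$$
The second component of $S_l$ has norm at most $\min\{C,S^*\}\le C(S^*)^{\lambda_\nu}$. By (17) and the convexity of $\mathcal Y^\star$,
$$\Gamma_ld_l\le\Gamma_kd_k+\Gamma_{2k}\big[\bar\omega\operatorname{dist}(\bar y,\mathcal Y^\star)+C(S^*)^{\lambda_\nu}\big].$$
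Take $\Xi_k:=C[(S^*)^{\lambda_\nu}+X^{\lambda_2/2}]$, and use Jensen's inequality for $X$. $\square$

### 5.7. Proof of Theorem 3.3

Assumption 2.2 remains true when $\lambda$ is decreased. For (a) and (b), we may therefore assume $\lambda<1$, replacing $\lambda=1$ by a value for which $p_2>p_1$.

Put $\theta:=p_2-\nu$. Then
$$p-\nu=\min\{\gamma,\theta\},\qquad\lambda_\nu=\frac\theta{1+\theta},\qquad\lambda_2=\frac{2\theta}{\nu+2\theta}.$$
For $k_0\le k<T$, equation (7) gives $G_k(y_k^\star)\le H_k(y_k^\star)\le\min\{\mathcal E_k,R\}$. By (8),
$$k^\nu\mathrm{Err}_k+\operatorname{dist}(x^k,\mathcal X^\star)+\operatorname{dist}(\hat y^k,\mathcal Y^\star)\le C\sqrt{\mathcal E_k}.\tag{19}$$
It thus suffices to bound $\mathcal E_k$.

**A recursion from $k$ to $2k$.** Since $\Gamma_{j+1}^2(1-2\kappa_j)=\Gamma_j^2-\kappa_j^2\Gamma_{j+1}^2$, inequality (14) gives
$$\mathbb E_j[\Gamma_{j+1}^2W_{j+1}]\le\Gamma_j^2\big[W_j-c_1(D_j+\chi_j(x_j^\star))+\varepsilon_j\big],\qquad\varepsilon_j:=C\Big(\frac{\sqrt{\mathcal E_j}\,\pi_j}j+\frac{\mathcal E_j}{j^2}\Big).\tag{20}$$
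For $j<T$, Lemma 5.4(i) at $(x^j,w^j,y_j^\star)$ and (8) give $\pi_j^2\le C\psi_j$. By (15) and the inequalities of Jensen and Cauchy–Schwarz,
$$\sum_{j=k}^{2k-1}\mathbb E_k[\varepsilon_j\mathbf 1_{j<T}]\le C\big(\sqrt{\mathcal E_k\psi_k}+\mathcal E_k/k\big).\tag{21}$$
On $\{T>k\}$, sum (20) up to $\varsigma:=\min\{2k,T\}$, and add the square of the bound in Lemma 5.5 at $l=\varsigma$. Since $W_\varsigma+d_\varsigma^2=\mathcal E_\varsigma\ge0$, we obtain
$$\Gamma_{2k}^2\,\mathbb E_k[\mathcal E_{2k}\mathbf 1_{T>2k}]\le\Gamma_k^2\big[(1+C/k)\mathcal E_k+C\sqrt{\mathcal E_k\psi_k}+C\psi_k\big].\tag{22}$$

**Part (a).** Put $e_k:=k^{2\theta}\mathcal E_k$. Then
$$\psi_k=k^{-2\theta}\big(e_k^{\lambda_\nu}+e_k^{\lambda_2}\big)\le2k^{-2\theta}(1+e_k)^{\lambda_2}.\tag{23}$$
For $k=2^\ell k_0$, let $\bar e_\ell:=\mathbb E[e_k\mathbf 1_{T>k}]$. With $\vartheta:=(1+\lambda_2)/2<1$, inequalities (22) and (23) and Jensen's inequality give
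$$\bar e_{\ell+1}\le4^{\theta-\gamma}(1+C2^{-\ell})\,\bar e_\ell+C(1+\bar e_\ell)^\vartheta.$$
There are three cases.

- If $\theta<\gamma$, the linear part is eventually a strict contraction, so $\bar e_\ell$ is bounded.
- If $\theta=\gamma$, then $\bar e_\ell=O(\ell^{1/(1-\vartheta)})$.
- If $\theta>\gamma$, then $b_\ell:=4^{-(\theta-\gamma)\ell}\bar e_\ell$ satisfies $1+b_{\ell+1}\le(1+C\varrho^\ell)(1+b_\ell)$ for some $\varrho<1$, so it is bounded.

Using (15) between dyadic times, we conclude that
$$\mathbb E[\mathcal E_k\mathbf 1_{T>k}]\le Ck^{-2\min\{\gamma,\theta\}},\tag{24}$$
with an additional power of $\log k$ if $\theta=\gamma$. Take $\Omega_\delta:=\{T=\infty\}$ with $R$ large, and use (19).

**Part (b).** By (15) and the maximal inequality,
$$\mathbb P\big(T>k,\ \max_{k\le j\le2k}\mathcal E_j>t\big)\le C\,\mathbb E[\mathcal E_k\mathbf 1_{T>k}]/t.$$
Take $t=k^{-2(p'-\nu)}$ and apply the Borel–Cantelli lemma along dyadic $k$. Letting $R\to\infty$ proves the claim for $p'<p$.

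Now let $\gamma<\theta$. By (23) and (24),
$$\mathbb E[\psi_k\mathbf 1_{T>k}]\le Ck^{-2\gamma-2(\theta-\gamma)(1-\lambda_2)}.$$
Summing over dyadic $k$, Lemma 5.5 shows that $\sup_{l\ge k_0}\Gamma_{l\wedge T}d_{l\wedge T}$ is square integrable. Likewise, (21) shows that $\sum_{k_0\le j<T}\Gamma_j^2\varepsilon_j$ is integrable. By (20), the process
$$\Gamma_{l\wedge T}^2W_{l\wedge T}+\sum_{k_0\le j<l\wedge T}\Gamma_j^2\big[c_1(D_j+\chi_j(x_j^\star))-\varepsilon_j\big]$$
is a supermartingale. Since $W_l\ge-d_l^2$, it is bounded below by an integrable variable, so it converges almost surely. Letting $R\to\infty$, we obtain
$$\sup_k\Gamma_k^2\mathcal E_k<\infty\quad\text{and}\quad\sum_k\Gamma_k^2[D_k+\chi_k(x_k^\star)]<\infty\quad\text{almost surely}.\tag{25}$$
Together with (19), this proves (b).

**Part (c).** Return to $\lambda=1$. Along almost every path, (4), (5), and Lemma 5.4(ii) give
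$$\operatorname{dist}(Y^k,\mathcal Y^\star)^2=O\big(D_k+\chi_k(x_k^\star)+\mathcal E_k/k^2\big).$$
By (25), $\sum_k\Gamma_k^2\|\Pi(Y^k-y^\circ)\|^2<\infty$. Equation (17) yields
$$\Gamma_k\Pi(u^k-y^\circ)=\Pi(u^0-y^\circ)+\sum_{j<k}\kappa_j\Gamma_{j+1}\Pi(Y^j-y^\circ).$$
The series converges absolutely by the Cauchy–Schwarz inequality. Since $\Gamma_k\Pi(Y^k-y^\circ)\to0$, equation (1) gives
$$\lim_k\Gamma_k\Pi s^k=-\tfrac23\lim_k\Gamma_k\Pi(u^k-y^\circ).\tag{26}$$
Finally, $\Gamma_k\rho_{k-1}/k^p$ has a positive limit. $\square$

### 5.8. Proof of Theorem 4.1

The problem is piecewise linear-quadratic, so $\lambda=1$. Every dual solution has $y_j^\star=-1/m$, so the $j$-th unit vector lies in the range of $\Pi$. Put $U_k:=u_j^k+1/m$. By Theorem 3.3 and (26), it suffices to prove $\liminf_kk^\gamma U_k>0$.

We have $y^{k+1}\in\partial g(w^{k+1})\subseteq[-1/m,0]^m$. Step 3 replaces $z_i^k$ by a convex combination of $z_i^k$ and $-K_i^\top y^{k+1}/\mu$. Hence $\|z_i^k\|\le\|K_i\|/(\mu\sqrt m)$, and so $\|z^k\|\le1/\mu$.

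Put $Z_k:=\rho_0(Kz^k)_j$. Then $Z_0=0$ and $Z_k\ge-\rho_0/\mu$. Steps 2 and 4 give
$$U_k+\tfrac12s_j^k+s_j^{k+1}=\big(y_j^{k+1}+\tfrac1m\big)+Z_{k+1}-Z_k\ge Z_{k+1}-Z_k.\tag{27}$$

We next construct weights under which the left side telescopes. Here $0<\gamma<1$ and $\kappa_k=\gamma/t_k$, where $t_k:=k+c-1$. With $\Psi(\xi):=(1-\xi)^{-\gamma}(2+\xi)^{-2\gamma}$, define
$$\mathsf Q_k:=\int_0^1\frac{\xi^{t_k-1}\Psi(\xi)}{2+\xi}\,d\xi,\qquad\mathsf P_{k+1}:=\frac{2\mathsf Q_k+\mathsf Q_{k+1}}{3\kappa_k}=\frac{t_k}{3\gamma}\int_0^1\xi^{t_k-1}\Psi(\xi)\,d\xi,$$
and $\mathsf P_0:=\mathsf P_1-\mathsf Q_1$. Since $\Psi'=3\gamma\xi\Psi/[(1-\xi)(2+\xi)]$, integration by parts gives $\mathsf P_{k+1}-\mathsf P_k=\mathsf Q_{k+1}$.

The sequence $\mathsf Q_k$ is positive, decreasing, and $O(k^{\gamma-1})$. Thus $\mathsf P_k=O(k^\gamma)$. Since $3\kappa_0\le\tau_0$, we also have $\mathsf P_0\ge2\mathsf Q_1/\tau_0$.

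Let $J_k:=\mathsf P_kU_k+\mathsf Q_ks_j^k$. By (1), $J_{k+1}-J_k$ equals $\mathsf Q_{k+1}$ times the left side of (27). Summation by parts gives
$$J_k\ge\frac{\mathsf P_0}m-\frac{\mathsf Q_1\rho_0}\mu\ge\mathsf Q_1\Big(\frac2{m\tau_0}-\frac{\rho_0}\mu\Big)>0.$$
Since $\mathsf Q_ks_j^k\to0$ almost surely, the claim follows. $\square$

### 5.9. Proof of Theorem 4.2

The unique saddle point is $(0,0,-1)$. If $\|\mathcal T(x,w,y)\|=\varepsilon$, then $\|x\|\le\varepsilon/\mu$, $|w|\le\varepsilon$, and $|y+1|\le\varepsilon+\varepsilon^\lambda$. This verifies Assumption 2.2.

We have $x^k=0$ for all $k$. Put $S_k:=\rho_{k-1}w^k=-s^k$ and $U_k:=u^k+1$. Steps 2 and 5 read
$$\hat y^k+1=S_{k+1}+\operatorname{sign}(w^{k+1})|w^{k+1}|^\lambda,\qquad\hat y^{k+1}=\hat y^k-\tfrac12S_{k+1}+\tfrac12(1-3\kappa_k)S_k.$$
By induction, $0<S_{k+1}<\hat y^k+1$. Therefore
$$U_k=\tfrac12S_k+S_{k+1}+(w^{k+1})^\lambda>0,\qquad U_{k+1}=\big(1-\tfrac32\kappa_k\phi_k\big)U_k,\tag{28}$$
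where $\phi_k:=S_k/U_k\in[0,2)$.

In particular, $U_{k+1}/U_k=1-O(1/k)$, and so $\frac12\phi_k+\phi_{k+1}\le1+O(1/k)$. Multiplying by $\kappa_k$ and summing gives $\frac32\sum_{j<k}\kappa_j\phi_j\le\gamma\log k+C$. By (28), $U_k\ge k^{-\gamma}/C$.

If $\lambda<1$, put $\eta:=(1-\lambda)/\lambda$. By (28), $w^k\le U_{k-1}^{1/\lambda}\le CU_k^{1/\lambda}$. Hence $\kappa_k\phi_k\le Ck^{\nu-1}U_k^\eta$, which gives
$$U_{k+1}^{-\eta}\le U_k^{-\eta}+Ck^{\nu-1}.$$
Summing yields $U_k\ge k^{-\nu\lambda/(1-\lambda)}/C$.

In all cases, $U_k\ge k^{\nu-p}/C$. Suppose that $w^k=o(k^{-p})$. Since $\lambda p\ge p-\nu$, the first identity in (28) would give $U_k=o(k^{\nu-p})$, a contradiction. Finally, $\|r^k\|=w^k\to0$ and $|F(x^k,w^k)-F^\star|\sim w^k$. $\square$

## 6. Conclusions

The last-iterate behavior of Algorithm 1 is governed by the anchor $u^k$. The balanced rules freeze it, so their worst-case feasibility rates are exact on every problem unless $u^0$ is a dual solution. The $\alpha$-rule lets it move and gives the sharp exponent $\min\{(\alpha+2\nu)/3,\ \nu/(1-\lambda)\}$ at no extra cost per iteration. The endpoint $L=\bar L$, the exact logarithmic factor when the two exponents coincide, and the dependence of the asymptotic constants on $n$ remain open.
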